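\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newcommand{\ba}{\bm a}
\newcommand{\be}{\bm e}
\newcommand{\bh}{\bm h}
\newcommand{\br}{\bm r}
\newcommand{\bs}{\bm s}
\newcommand{\bv}{\bm v}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\bB}{\bm B}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Convergence Proof for\\ Coordinate Descent in Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coordinate descent (CD) fits a signal of length $N$ to intensity measurements by minimizing a quartic over one real unknown at a time. The main theorem of Zeng and So states that the randomized CD, started near the signal, recovers it at a geometric rate from $\mathcal{O}(N\log N)$ measurements. Its proof imports the regularity condition of Wirtinger flow, which holds most of the difficulty. We give a short proof that needs only Bernstein's inequality and elementary facts about nets. The key is an identity that reduces the regularity condition to comparing the lengths of two vectors, the residual and its linear part. The claim that the iterates never leave the initial neighborhood is false as printed, and we prove it in corrected form. The same lemmas give geometric convergence without any stepsize restriction, for both the randomized and the greedy rules. We also prove the accompanying stationarity theorem for these two rules, and show by an example that it fails for the cyclic rule.
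\end{abstract}

\section{Introduction}

In phase retrieval, a vector in $\mathbb{C}^N$ is to be reconstructed, up to a global phase, from the squared magnitudes of $M$ linear measurements. The task arises whenever a detector records intensity alone, as in crystallography and optical imaging. Fitting the data by least squares leads to a nonconvex quartic objective $f$.

Cand\`es, Li, and Soltanolkotabi \cite{WF} showed that gradient descent on $f$, called Wirtinger flow (WF), converges locally at a geometric rate given $\mathcal{O}(N\log N)$ Gaussian measurements. Their analysis rests on a \emph{regularity condition} for $\nabla f$. It is assembled from a local curvature estimate and a local smoothness estimate. These are proved separately, and each carries an empirical fourth-moment term that must cancel against the other.

Zeng and So \cite{ZS} replaced gradient steps by coordinate descent (CD), with cyclic, randomized, and greedy index rules (CCD, RCD, and GCD). Their Theorem~1 asserts convergence to a stationary point from any initial value. Their main result, Theorem~2, asserts local geometric convergence of the RCD to the signal when the steps are suitably restricted. It takes the regularity condition from \cite[Secs.~7.5--7.7]{WF}, so its full proof includes that analysis. We know of no other proof of this theorem.

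Later work concerns the global landscape of $f$ \cite{SQW,CHLW,McRae}. Closest to ours is that of McRae \cite{McRae}, who excludes spurious second-order critical points using a uniform lower bound on the measurement map and an upper bound at the signal. Such bounds already appear in \cite{WF,SQW}. Our Lemma~1 is a variant of them, proved by the usual truncation and net arguments. A description of the critical points, however, does not give a convergence rate.

Several other ideas below are borrowed. Expressing $\nabla f$ through the residual and its quadratic part is standard in low-rank recovery \cite{GJZ}. Stopping a random iteration when it leaves a neighborhood follows the analyses of the Kaczmarz method by Tan and Vershynin \cite{TV} and by Jeong and G\"unt\"urk \cite{JG}. The one-step expansion of the distance is that of \cite{ZS}. Rates for CD under a Polyak--{\L}ojasiewicz inequality are derived in \cite{KNS}, and CD with exact line search on a related quartic is studied in \cite{LLW}.

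Our simplification is as follows. Let $\bh$ be the error, $\br$ the residual, so that $f=\|\br\|^2$, and $\bs$ the part of $\br$ that is linear in $\bh$. Then
\begin{equation}\label{Identity}
\ip{\nabla f}{\bh}=4\|\br\|^2-2\ip{\br}{\bs}.
\end{equation}
Hence $\ip{\nabla f}{\bh}\ge f$ as soon as $\|\bs\|\le\frac32\|\br\|$. Since $f$ controls both $\|\bh\|^2$ and $\|\nabla f\|^2$, the regularity condition follows. There are no separate curvature and smoothness analyses, and no fourth-moment terms to balance.

The paper contributes the following.
\begin{itemize}
\item[(i)] We give a short, self-contained proof of \cite[Thm.~2]{ZS}, including the regularity condition, with the same sample size and rate formula. Its confinement claim needs a correction, which Remark~2 explains.
\item[(ii)] Near the signal, the stepsize restriction is removed and the GCD is covered. Both points were left unproved in \cite[Remarks~4 and~5]{ZS}.
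\item[(iii)] We prove \cite[Thm.~1]{ZS} for the RCD and GCD. For the CCD we disprove it, and restore it under a stepsize restriction.
\end{itemize}

Section~\ref{Sec:CD} fixes the model and recalls the claims of \cite{ZS}. The proofs are in Section~\ref{Sec:Converge}, whose two subsections are independent. The whole proof of the main theorem is in Section~\ref{Sec:Local}. Section~\ref{Sec:Conclusion} concludes.

Vectors are in bold, ${\rm j}=\sqrt{-1}$, and $\|\cdot\|$ is the Euclidean norm. We write $(\cdot)^*$ for the conjugate and $(\cdot)^H$ for the conjugate transpose. Put $n=2N$ and identify $\mathbb{C}^N$ with $\mathbb{R}^n$, so that $\ip{\bv}{\bh}={\rm Re}(\bv^H\bh)$. The real coordinate directions are the standard vectors $\be_1,\dots,\be_N$ followed by $\be_{N+i}={\rm j}\be_i$. Derivatives refer to these coordinates. The letter $c$ denotes positive absolute constants.

\section{CD for Phase Retrieval}\label{Sec:CD}

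\subsection{Problem Formulation}

Given sampling vectors $\ba_m\in\mathbb{C}^N$ and data $b_m\in\mathbb{R}$, we minimize
\begin{equation}\label{Obj}
f(\bx)=\frac1M\sum_{m=1}^M\left(|\ba_m^H\bx|^2-b_m\right)^2 .
\end{equation}
The local theory uses the \emph{Gaussian model}, which \cite{ZS} inherits from \cite{WF}. The $\ba_m$ are independent with law $\mathcal{N}(\bm 0,\bm I/2)+{\rm j}\mathcal{N}(\bm 0,\bm I/2)$, and $b_m=|\ba_m^H\bx^\star|^2$ for a fixed unit vector $\bx^\star$.\footnote{In \cite{ZS}, the sum in \eqref{Obj} is not divided by $M$ and $\bx^\star$ is not normalized. To convert, multiply all radii by $\|\bx^\star\|$, multiply $\rho$ by $M\|\bx^\star\|^2$, and divide $\eta$ and $\gamma$ by $M\|\bx^\star\|^2$. The rates are unchanged.} The solution set and the distance to it are
\[
\mathcal{P}=\{{\rm e}^{{\rm j}\phi}\bx^\star:\phi\in\mathbb{R}\},\qquad
d(\bx)=\min_{\by\in\mathcal{P}}\|\bx-\by\|.
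\]

\subsection{Outline of CD}

Fix $\eta\in(0,\infty]$. Iteration $k$ selects an index $i_k$ and sets $\bx^{k+1}=\bx^k+\alpha_k\be_{i_k}$, where $\alpha_k$ is any solution of
\begin{equation}\label{Step}
\min_{\alpha\in\mathbb{R}} f(\bx^k+\alpha\be_{i_k})
\quad{\rm s.t.}\quad|\alpha|\le2\eta|\nabla_{i_k}f(\bx^k)|.
\end{equation}
For $\eta=\infty$ the constraint is absent, and this is the basic algorithm of \cite{ZS}. The index rules are:
\begin{itemize}
\item CCD: $i_k$ runs through $1,\dots,n$ repeatedly.
\item RCD: the $i_k$ are independent and uniform on $\{1,\dots,n\}$.
\item GCD: $i_k$ maximizes $|\nabla_if(\bx^k)|$.
\end{itemize}

Theorem~1 of \cite{ZS} claims convergence to a stationary point for all three rules with $\eta=\infty$. As its proof shows, this means $\nabla f(\bx^k)\to\bm 0$.

Theorem~2 of \cite{ZS} involves the constants $\rho,\eta,\epsilon$ of the regularity condition
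\begin{equation}\label{RC}
\ip{\nabla f(\bx)}{\bx-\by}\ge\rho\,d^2(\bx)+\eta\|\nabla f(\bx)\|^2,
\end{equation}
where $d(\bx)\le\epsilon$ and $\by\in\mathcal{P}$ is nearest to $\bx$. Write $d_k=d(\bx^k)$. The claim is that if $M\ge C_0N\log N$ and $d_0\le\epsilon$, then with high probability the RCD satisfies $d_k\le\epsilon$ for all $k$, and
\begin{equation}\label{ZS:rate}
\E[d_{k+1}^2]\le\left(1-\frac{\rho\gamma_{\min}}{N}\right)^kd_0^2 .
\end{equation}
Here $\gamma_{\min}$ is the least of the ratios $-\alpha_l/\nabla_{i_l}f(\bx^l)$. No values of $\rho,\eta,\epsilon$ are given in \cite{ZS}. The result it quotes, \cite[Thm.~3.3]{WF}, has radius $1/8$ and stepsize of order $1/N$.

\section{Convergence Analysis}\label{Sec:Converge}

\subsection{Global Convergence to Stationary Point}

In this subsection the $\ba_m$ and $b_m$ are arbitrary.

\emph{Theorem 1:} For any $\bx^0$ and $\eta\in(0,\infty]$, the GCD satisfies $\nabla f(\bx^k)\to\bm 0$. So does the RCD, almost surely and in mean square. So does the CCD if $\eta<\infty$.

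\emph{Proof:} We use the sufficient decrease argument, as in \cite{ZS}. The iterates lie in $\mathcal{S}=\{f\le f(\bx^0)\}$, where the numbers $\ba_m^H\bx$ are bounded. The derivatives of $f$ are polynomials in these numbers and their conjugates. Hence some $L>1/(2\eta)$ bounds the norms of $\nabla f$ and $\nabla^2f$ within distance $1$ of $\mathcal{S}$. Put $g_k=\nabla_{i_k}f(\bx^k)$. The trial step $-g_k/L$ is feasible in \eqref{Step} and has length at most $1$. By Taylor's theorem it lowers $f$ by at least $g_k^2/(2L)$. Therefore
\[
\sum_{k\ge0}g_k^2\le2Lf(\bx^0).
\]
For the GCD, $g_k^2\ge\|\nabla f(\bx^k)\|^2/n$. For the RCD, $\E[g_k^2]=\E[\|\nabla f(\bx^k)\|^2]/n$, so $\sum_k\|\nabla f(\bx^k)\|^2$ has finite mean. For the CCD with $\eta<\infty$, we have $|\alpha_k|\le2\eta|g_k|\to0$. The change of $\nabla f$ over at most $n$ steps thus tends to zero. Every index occurs within $n$ steps and $g_k\to0$, so the claim follows. \hfill$\Box$

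The remaining case, the CCD with $\eta=\infty$, is false. We adapt the cycling example of Powell \cite{Powell} to the form \eqref{Obj}.

\emph{Proposition 1:} Let $N=3$ and $M=4$. Take $\ba_m=\be_m$ and $b_m=0$ for $m\le3$, together with $\ba_4=(1,1,1)/\sqrt2$ and $b_4=5/2$. For some $\bx^0$, every step of the CCD with $\eta=\infty$ has a unique minimizer, and $\liminf_k\|\nabla f(\bx^k)\|\ge2$.

\emph{Proof:} With $\Sigma=x_1+x_2+x_3$, we have
\[
4f(\bx)=|x_1|^4+|x_2|^4+|x_3|^4+\tfrac14(|\Sigma|^2-5)^2 .
\]
Let $\bx$ be real. If two entries have sum $S$, updating the real part of the third means minimizing
\[
\psi_S(t)=t^4+\tfrac14\left((t+S)^2-5\right)^2.
\]
The function $\psi_0(t)=\frac54(t^2-1)^2+5$ has nondegenerate minima at $\pm1$. For small $S$, they move smoothly and have values $5\mp4S+\mathcal{O}(S^2)$. So for small $S>0$ the unique minimizer is $1+H(S)$, where $H(0)=0$ and, by implicit differentiation, $H'(0)=1/5$. For $-S$ the minimizer is $-1-H(S)$. Fix a small $\tau>0$, so that $J=H^{-1}$ is continuous and strictly increasing on $[0,\tau]$ with values in this range of $S$.

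There is a sequence $\tau=t_0>t_1>\cdots\to0$ with
\begin{equation}\label{Rec}
t_k=t_{k+1}+J(t_{k+2}).
\end{equation}
Indeed, extend $J$ by the constant $J(\tau)$ beyond $\tau$, and run \eqref{Rec} backward from $t_K=t_{K+1}=\omega$. By the intermediate value theorem, some $\omega\in[0,\tau]$ gives $t_0=\tau$. A diagonal subsequence as $K\to\infty$ yields an infinite nonincreasing solution in $[0,\tau]$. Its limit is a zero of $J$, hence $0$. If $t_{k+1}=0$, then $t_{k+2}=0$ and so $t_k=0$. Thus all terms are positive, and they decrease strictly.

Put $z_k=(-1)^k(1+t_k)$ and $\bx^0=(z_0,z_1,z_2)$. Since $z_{k+1}+z_{k+2}=(-1)^{k+1}J(t_{k+3})$, a real update replaces $z_k$ by $z_{k+3}$. Whenever the entries are three consecutive $z_k$, we have $|x_l|>1$ and $|\Sigma|>1$. An imaginary step $\alpha\ne0$ in entry $l$ then changes $4f$ by
\[
2\alpha^2\left(x_l^2+\tfrac14(\Sigma^2-5)\right)+\tfrac54\alpha^4>0,
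\]
so the imaginary updates do nothing. The entries are therefore always $z_k,z_{k+1},z_{k+2}$ in some order, with $k\to\infty$. The partial derivative of $4f$ in the entry $z_{k+1}$ is $4z_{k+1}^3+(\Sigma^2-5)\Sigma$, whose modulus tends to $8$. \hfill$\Box$

\emph{Remark 1:} The cyclic case in \cite{ZS} invokes \cite[Lemma~3.3]{Beck}, which concerns coordinate gradient steps and not exact minimization. The data in Proposition~1 are noisy, as \cite[Thm.~1]{ZS} permits. The example says nothing about the Gaussian model.

\subsection{Local Convergence to Global Minimum}\label{Sec:Local}

From now on we assume the Gaussian model and $N\ge2$. Two textbook facts are used.

\emph{Bernstein's inequality} \cite[Thm.~2.10, Cor.~2.11]{BLM}: Let $X_1,\dots,X_M$ be independent copies of $X$. Suppose that $\E[X^2]\le V$ and $\E[\max(X,0)^q]\le\frac12q!\,VR^{q-2}$ for all integers $q\ge3$. Then, for $t>0$, their average exceeds $\E[X]+t$ with probability at most $\exp(-Mt^2/(2V+2Rt))$.

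\emph{Nets} \cite[Lemmas~5.2 and~5.4]{Vershynin}: The unit sphere of $\mathbb{R}^n$ has a $t$-net of at most $(1+2/t)^n$ points. The maximum modulus of a quadratic form on the sphere is at most twice that on a $\frac14$-net.

Define a symmetric real-bilinear map $\bB$ into $\mathbb{R}^M$, and its root mean square $\sigma\ge0$, by
\begin{align*}
[\bB(\bv,\bh)]_m&=M^{-1/2}\,{\rm Re}(\bv^H\ba_m\ba_m^H\bh),\\
\sigma^2(\bv,\bh)&=\E\left[\|\bB(\bv,\bh)\|^2\right].
\end{align*}
Both are unchanged when $\bv$ and $\bh$ are rotated by the same phase, and $\sigma$ is a seminorm in each argument. Let $u=\ba_m^H\bv$, $w=\ba_m^H\bh$, and $Z=({\rm Re}(u^*w))^2$. Then $2Z=|u|^2|w|^2+{\rm Re}((u^*w)^2)$, and the Gaussian fourth moments give
\[
2\sigma^2(\bv,\bh)=\|\bv\|^2\|\bh\|^2+|\bv^H\bh|^2+2{\rm Re}\left((\bv^H\bh)^2\right).
\]
In particular,
\begin{equation}\label{Sigma}
\begin{aligned}
\sigma(\bv,\bh)&\le\sqrt2\,\|\bv\|\|\bh\|&&\text{always},\\
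\sigma(\bv,\bh)&\ge\|\bv\|\|\bh\|/\sqrt2&&\text{if }\bv^H\bh\in\mathbb{R}.
\end{aligned}
\end{equation}

\emph{Lemma 1:} Let $\delta=1/50$ and $\mathcal{V}=\mathcal{P}\cup\{\be_1,\dots,\be_n\}$. There is an absolute constant $C_0$ such that, if $M\ge C_0N\log N$, then with probability at least $1-M^{-2}$, for all $\bh$,
\begin{align}
\|\bB(\bv,\bh)\|&\le\sigma(\bv,\bh)+\delta\|\bh\|\le\tfrac32\|\bh\|,&&\bv\in\mathcal{V},\label{Upper}\\
\|\bB(\bv,\bh)\|&\le\tfrac32\sqrt n\,\|\bv\|\|\bh\|,&&\bv\in\mathbb{C}^N,\label{Crude}\\
\|\bB(\bv,\bh)\|&\ge\sigma(\bv,\bh)-\delta\|\bv\|\|\bh\|,&&\bv\in\mathbb{C}^N.\label{Lower}
\end{align}

\emph{Proof:} We may take $\|\bv\|=\|\bh\|=1$. Then $\|\bB(\bv,\bh)\|^2$ is an average of $M$ independent copies of $Z\le|u|^2|w|^2$, where $|u|^2$ and $|w|^2$ are exponential with mean one.

For \eqref{Upper}, phase invariance leaves the $n+1$ vectors $\bv=\bx^\star,\be_1,\dots,\be_n$. Fix one. Put $K=5\log M$ and $Y=Z\,\mathbf{1}\{|u|^2\le K\}$. The truncation changes none of the $M$ terms, except with probability at most $M^{-4}$. For $q\ge2$, H\"older's inequality gives $\E[|u|^4|w|^{2q}]\le(q+2)!$, so
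\[
\E[Y^q]\le K^{q-2}(q+2)!\le\tfrac12q!\cdot24\,(2K)^{q-2}.
\]
By Bernstein's inequality for $\pm Y$, the average of the copies of $Y$ is within $\delta^2/2$ of $\E[Y]$ for all $\bh$ in a $\frac14$-net, except with probability at most $2\cdot9^n{\rm e}^{-cM/\log M}$. This deviation is a quadratic form in $\bh$, so it is then at most $\delta^2$ on the whole sphere. Since $\E[Y]\le\sigma^2(\bv,\bh)$, we obtain \eqref{Upper}. Expanding $\bv$ in the basis $\be_1,\dots,\be_n$ gives \eqref{Crude}.

For \eqref{Lower}, apply Bernstein's inequality to $-Z$, using $\E[Z^2]\le24$. A fixed pair $(\bv,\bh)$ satisfies $\sigma^2\le\|\bB\|^2+\delta^2/4$, and hence $\sigma-\|\bB\|\le\delta/2$, except with probability at most ${\rm e}^{-cM}$. Take a union bound over the ${\rm e}^{\mathcal{O}(N\log N)}$ pairs from a $\delta/(12\sqrt n)$-net. By \eqref{Sigma} and \eqref{Crude}, $\sigma-\|\bB\|$ is $3\sqrt n$-Lipschitz in each argument on the sphere. So it is at most $\delta$ for all unit pairs.

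The total failure probability is at most
\[
(n+1)\left(M^{-4}+2\cdot9^n{\rm e}^{-cM/\log M}\right)+{\rm e}^{\mathcal{O}(N\log N)-cM}.
\]
For large $C_0$ this is below $M^{-2}$, because $M/\log M\ge C_0N/(2+\log_2C_0)$. \hfill$\Box$

We now fix sampling vectors satisfying \eqref{Upper}--\eqref{Lower}. The next lemma is the core of the proof.

\emph{Lemma 2:} Let $\by\in\mathcal{P}$ be nearest to $\bx$, and put $\bh=\bx-\by$ and $d=\|\bh\|$. Then
\begin{equation}\label{Growth}
\tfrac23d\le\sqrt{f(\bx)}\le3d+\tfrac32\sqrt n\,d^2.
\end{equation}
If $d\le1/4$, then also, for every $i$,
\begin{equation}\label{Key}
d^2\le f(\bx)\le\ip{\nabla f(\bx)}{\bh},\quad
|\nabla_if(\bx)|\le8\sqrt{f(\bx)}.
\end{equation}

\emph{Proof:} Put
\[
\br=\bB(\bx,\bx)-\bB(\by,\by)=\bB(\bx+\by,\bh),\quad\bs=2\bB(\by,\bh).
\]
Then $f(\bx)=\|\br\|^2$ and $\ip{\nabla f(\bx)}{\bv}=4\ip{\br}{\bB(\bx,\bv)}$ for all $\bv$. As $\bB(\bx,\bh)=\br-\bs/2$, this proves \eqref{Identity}.

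The choice of $\by$ makes $\by^H\bx$ real and nonnegative. Thus $\by^H\bh$ and $(\bx+\by)^H\bh$ are real, and $\|\bx+\by\|\ge1$. By \eqref{Sigma} and \eqref{Lower}, $\|\br\|\ge(1/\sqrt2-\delta)d\ge\frac23d$. The upper bound in \eqref{Growth} follows from $\br=\bs+\bB(\bh,\bh)$, \eqref{Upper}, and \eqref{Crude}.

Now let $d\le1/4$ and $\sigma_0=\sigma(\by,\bh)$. By \eqref{Sigma}, $d\le\sqrt2\sigma_0$ and $\sigma(\bh,\bh)\le\sqrt2d^2\le\sigma_0/2$. Since $\bx+\by=2\by+\bh$, we get $\sigma(\bx+\by,\bh)\ge\frac32\sigma_0$. So \eqref{Lower} and \eqref{Upper} give
\begin{align*}
\|\br\|&\ge\tfrac32\sigma_0-\tfrac94\delta d\ge1.43\,\sigma_0\ge d,\\
\|\bs\|&\le2\sigma_0+2\delta d\le2.06\,\sigma_0\le\tfrac32\|\br\|.
\end{align*}
By \eqref{Identity} and the Cauchy--Schwarz inequality, $\ip{\nabla f(\bx)}{\bh}\ge\|\br\|^2\ge d^2$. Finally, $|\nabla_if(\bx)|\le4\|\br\|\|\bB(\be_i,\bx)\|\le6\|\br\|\|\bx\|\le8\|\br\|$. \hfill$\Box$

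If $d\le1/4$ and $\eta\le1/(256N)$, then $\eta\|\nabla f\|^2\le f/2$ by \eqref{Key}. Therefore
\begin{equation}\label{RC2}
\ip{\nabla f(\bx)}{\bh}-\eta\|\nabla f(\bx)\|^2\ge\tfrac12f(\bx)\ge\tfrac12d^2 .
\end{equation}
This is the regularity condition \eqref{RC} with $\rho=1/2$ and radius $1/4$. It remains to identify the step that the algorithm takes.

\emph{Lemma 3:} Let $d(\bx)\le1/4$ and $g=\nabla_if(\bx)$. Suppose that $0<\gamma\le1/100$ and $\gamma|g|\le1/4$. Then $-\gamma g$ is the unique minimizer of $\varphi(\alpha)=f(\bx+\alpha\be_i)$ on $|\alpha|\le\gamma|g|$, and $\varphi(-\gamma g)\le f(\bx)-\gamma g^2/2$.

\emph{Proof:} With $\bz=\bx+\alpha\be_i$, we have
\begin{align*}
\varphi''(\alpha)={}&8\|\bB(\be_i,\bz)\|^2\\
&+4\ip{\bB(\bz,\bz)-\bB(\bx^\star,\bx^\star)}{\bB(\be_i,\be_i)}.
\end{align*}
For any $\bv$,
\[
\ip{\bB(\bv,\bv)}{\bB(\be_i,\be_i)}=\|\bB(\be_i,\bv)\|^2+\|\bB(\be_i,{\rm j}\bv)\|^2,
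\]
which lies in $[0,\frac92\|\bv\|^2]$ by \eqref{Upper}. On the interval we have $\|\bz\|\le3/2$, so $-18\le\varphi''\le36\|\bz\|^2\le81$. Thus $|\varphi'(\alpha)-g|\le0.81|g|$, and $\varphi'$ keeps the sign of $g$. This proves the first claim, and Taylor's theorem gives the second. \hfill$\Box$

\emph{Theorem 2:} Let $M\ge C_0N\log N$. With probability at least $1-M^{-2}$, the sampling vectors are such that the following holds for every $\bx^0$. Here $\Pr$ and $\E$ refer to the indices only.
\begin{itemize}
\item[(a)] Let $\eta\le1/(1000N)$, $0<\epsilon\le1/4$, and $d_0\le\epsilon$. For the RCD, let $\Omega$ be the event that $d_k\le\epsilon$ for all $k$. Then
\begin{align}
\Pr(\Omega)&\ge1-(d_0/\epsilon)^{2\sqrt N},\label{Stay}\\
\E[d_k^2\,\mathbf{1}_\Omega]&\le(1-\eta/N)^kd_0^2.\label{Rate}
\end{align}
\item[(b)] Let $f(\bx^0)\le1/36$, which holds whenever $d_0\le N^{-1/4}/20$. Then $d_k\le\frac32\sqrt{f(\bx^0)}\le1/4$ for all $k$, all $\eta$, and all index sequences. If $\eta\le1/(1000N)$, the RCD satisfies
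\begin{equation}\label{Rate2}
\E[d_k^2]\le(1-\eta/N)^kd_0^2.
\end{equation}
\item[(c)] Let $f(\bx^0)\le1/36$ and $\eta\in(0,\infty]$, and put $\gamma=\min(2\eta,1/100)$. Then the RCD and GCD satisfy
\[
\E[d_k^2]\le\E[f(\bx^k)]\le\left(1-\frac{\gamma}{4N}\right)^kf(\bx^0).
\]
\end{itemize}

\emph{Proof:} (a) Put $\gamma=2\eta\le1/(250n)$. Consider one step from $\bx$ to $\bx^+$ with a uniform index $i$, in the notation of Lemma~2. Assume $0<d\le1/4$, since for $d=0$ the iterate does not move. By \eqref{Growth}, $\sqrt f\le2\sqrt n\,d$. So by \eqref{Key}, the number $\alpha=-\gamma\nabla_if$ satisfies
\begin{equation}\label{Small}
|\alpha|\le8\gamma\sqrt f\le d/(3\sqrt n).
\end{equation}
By Lemma~3, it is the step taken. With $h_i=\ip{\bh}{\be_i}$,
\[
d^2(\bx^+)\le\|\bh+\alpha\be_i\|^2=d^2(1+\xi),\quad
\xi=\frac{\alpha(2h_i+\alpha)}{d^2}.
\]
Let $\theta=\gamma f/(nd^2)$, which is at least $\eta/N$. By \eqref{RC2},
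\begin{equation}\label{Drift}
\E[\xi]=-\frac{2\gamma}{nd^2}\left(\ip{\nabla f}{\bh}-\eta\|\nabla f\|^2\right)\le-\theta.
\end{equation}
Since $\E[h_i^2]=d^2/n$, \eqref{Small} gives $\E[(2h_i+\alpha)^2]\le9d^2/n$, and hence $\E[\xi^2]\le576\gamma\theta$. It also gives $|\xi|\le1/\sqrt n$. Take $p=\sqrt N$, so that $|p\xi|\le1$ and $576\gamma p\le1$. From $(1+\xi)^p\le{\rm e}^{p\xi}\le1+p\xi+p^2\xi^2$, we get
\begin{equation}\label{Power}
\E[(1+\xi)^p]\le1-p\theta(1-576\gamma p)\le1.
\end{equation}

Let $T$ be the first $k$ with $d_k>\epsilon$, so that $\Omega=\{T=\infty\}$. By \eqref{Drift},
\[
\E[d_{k+1}^2\mathbf{1}_{T>k+1}]\le(1-\eta/N)\,\E[d_k^2\mathbf{1}_{T>k}],
\]
which proves \eqref{Rate}. By \eqref{Power}, $\E[d_{\min(k,T)}^{2p}]$ is nonincreasing in $k$. Thus $\epsilon^{2p}\Pr(T\le k)\le d_0^{2p}$ for all $k$, which proves \eqref{Stay}.

(b) Since $f(\bx^k)\le f(\bx^0)$, the bound on $d_k$ follows from \eqref{Growth}. So does the sufficient condition on $d_0$. For $\epsilon=1/4$ the event $\Omega$ is therefore certain, and \eqref{Rate} becomes \eqref{Rate2}.

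(c) By (b), \eqref{Key} holds at every iterate. It gives $\gamma|\nabla_if|\le1/4$, and the step $-\gamma\nabla_if$ is feasible in \eqref{Step}. By Lemma~3, iteration $k$ lowers $f$ by at least $\gamma(\nabla_{i_k}f)^2/2$. Moreover, $f\le\|\nabla f\|d\le\|\nabla f\|\sqrt f$, so $\|\nabla f\|^2\ge f$. Hence $(\nabla_{i_k}f)^2\ge f/n$, always for the GCD and in conditional mean for the RCD. Induction and $d_k^2\le f(\bx^k)$ finish the proof. \hfill$\Box$

\emph{Remark 2:} For $\eta\le1/(1000N)$ we have $\rho=1/2$ and $\gamma_{\min}=2\eta$ inside the neighborhood. So $1-\eta/N$ is exactly the factor in \eqref{ZS:rate}. Part (b) gives \eqref{ZS:rate} as printed, with initial radius $N^{-1/4}/20$. Part (a) gives it for any radius up to $1/4$, on the event that the iterates stay inside. We do not claim the bound without $\mathbf{1}_\Omega$ for all initial values in a neighborhood of constant radius.

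The proof in \cite{ZS} treats $\Omega$ as certain whenever $d_0\le\epsilon$, but this is false for every $\epsilon$ and $\eta$. Take $\bx^\star=\be_1$ and $\bx^0=(1+\epsilon)\be_1$. For $i\notin\{1,N+1\}$, the derivative $\nabla_if(\bx^0)$ is a positive multiple of $\ip{\bB(\be_1,\be_1)}{\bB(\be_1,\be_i)}$. This is a nonzero polynomial in the Gaussian entries, so it is almost surely nonzero. If such an $i$ is drawn, then $\alpha_0\ne0$ and $d_1^2=\epsilon^2+\alpha_0^2>\epsilon^2$. The first step thus leaves the neighborhood with probability at least $1-1/N$. Some margin between the initial and the confining radius, as in (a) and (b), is necessary.

\emph{Remark 3:} Theorem~2 allows $\bx^0$ to depend on the data. For large $C_0$, the spectral initialization has $d_0\le1/8$ with probability at least $1-10{\rm e}^{-cN}-8/N^2$ \cite[Thm.~3.3]{WF}. Part (a) with $\epsilon=1/4$ then bounds the probability of leaving the neighborhood by $4^{-\sqrt N}$. Stopping the squared distance, as in \cite{TV}, would give the exponent $2$ in \eqref{Stay}. The only purpose of \eqref{Power} is to raise it to $2\sqrt N$.

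\section{Conclusion}\label{Sec:Conclusion}

The local convergence of CD for phase retrieval follows from the chain $d^2\le f\le\ip{\nabla f}{\bh}$, which comes from comparing the residual with its linear part. This gives a self-contained proof of the geometric rate of Zeng and So, with a corrected confinement statement, and extends it to unrestricted steps and to the greedy rule. For arbitrary data, the gradient tends to zero under the randomized and greedy rules, while the cyclic rule can fail unless its steps are restricted. The local rate of the cyclic rule in the Gaussian model is not settled here.

\end{document}
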